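# Globally Optimal Mean-Semivariance Policies from an Optimal Number of Risk-Neutral Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-semivariance (MSV) criterion charges a policy only for rewards that fall below its own long-run mean. Ma, Ma, Xia, and Zhao (2022) reduced MSV optimization to a sequence of risk-neutral problems and proved an improvement bound for small trust region steps. We replace this local guarantee by a global one and determine its optimal rate. Let $\beta$ be the risk weight and $W$ the range of the rewards. Our algorithm makes $K$ calls to a risk-neutral solver and returns a stationary policy within
$$O\big(\beta W^2\min\{1,\beta W\}/K^2\big)$$
of the global optimum. The constant is absolute, and errors of the solver do not accumulate. We prove a matching lower bound, for all $\beta$ and $W$, against every randomized method that accesses the dynamics through such a solver. The analysis rests on an exact saddle formula for MSV. We also sharpen the original trust region bound and show that, contrary to an earlier claim, optimal policies may have to randomize.

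## 1. Introduction

Reinforcement learning (RL) offers mature tools for maximizing an average reward, but many applications also require protection against poor outcomes. A convenient way to obtain this protection is to modify the reward and call a risk-neutral method repeatedly. One then needs to know how good the resulting policy is and how many calls it takes.

We study these questions for the MSV criterion of Markowitz (1959), applied to the steady reward distribution of a Markov decision process (MDP). Ma et al. (2022) found a policy-dependent reward whose advantage function gives the derivative of MSV. Their main theorem bounds the improvement obtained by optimizing this reward in a trust region. It does not control the distance to the optimum. Even with two states, the surrogate advantage can vanish at a policy that is far from optimal (Section 6).

For variance, global methods start from the identity $\mathrm{Var}(r)=\min_c\mathbb E(r-c)^2$. Its direct analogue fails for semivariance, since a sufficiently low target leaves no downside at all. We repair the identity with a second scalar, optimized in the opposite direction.

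The paper makes three contributions. *First*, we derive an exact saddle formula for MSV (Theorem 3). It confines the nonconcavity to one scalar and gives monotonic improvement without a trust region. *Second*, as our main result, we find a globally $\varepsilon$-optimal policy with
$$O\Big(1+\sqrt{\beta W^2\min\{1,\beta W\}/\varepsilon}\Big)$$
risk-neutral solves (Theorem 4). This count has no logarithmic factor and does not depend on the size of the MDP, its mixing time, or Kemeny's constant. *Third*, we show that the rate is optimal up to an absolute constant, even among methods that may submit arbitrary state-action rewards to the solver (Theorem 5). We know of no earlier matching bounds for global MSV optimization.

## 2. Related Work

### 2.1 Mean-Semivariance

The closest work is that of Ma et al. (2022), whose model we adopt. Their bound builds on the average-reward trust region theory of Zhang and Ross (2021) and Ma, Tang, Xia, Yang, and Zhao (2021). Refinements of that theory, such as that of Dai and Gluzman (2021), also concern a single update. Gosavi and Parulekar (2016) treat downside risk below a fixed target, which does not move with the policy.

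### 2.2 Mean-Variance

Sobel (1994) and Chung (1994) analyze the steady mean-variance trade-off through mathematical programs. Fixing the mean similarly turns MSV into a constrained MDP. Gridding the mean, however, directly gives only an error linear in the mesh.

Xia (2016, 2020) uses a pseudo mean to obtain locally convergent policy iteration. Zhang, Liu, and Whiteson (2021) and Bisi et al. (2022) develop reductions to off-the-shelf risk-neutral methods. Xia and Ma (2023) find the exact global mean-variance optimum with at most $2|\mathcal D|+1$ solves, where $\mathcal D$ is the set of deterministic policies. Their method relies on the variance identity above. Our outer parameter plays the role of their pseudo mean.

### 2.3 Other Risk Measures and Parametric Methods

Auxiliary scalars linearize CVaR (Rockafellar & Uryasev, 2000) and first-order semideviation (Shapiro, Dentcheva, & Ruszczyński, 2021, Chapter 6). For risk-seeking long-run CVaR, Xia, Yu, and Glynn (2023) use a minimax exchange and show that one randomization suffices and may be needed.

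Several general ideas also enter our method. Gridding only the nonconvex directions, at a quadratic cost, is the approach of Vavasis (1992) to quadratic programming. The exponent $1/2$ is familiar from the approximation of convex functions and solution paths (Rote, 1992; Giesen, Müller, Laue, & Swiercy, 2012). Extrapolating from earlier solutions is the predictor-corrector principle (Allgower & Georg, 1990). Here we must also show that the nonsmooth inner problems take only a constant number of calls on average.

## 3. Preliminaries

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, and transition kernel $P$. The reward $r(s,a)$ takes values in a known interval of length $W>0$. As in Ma et al. (2022), every stationary randomized policy $\mu$ is assumed to induce an ergodic chain. We write $\pi$ for its steady-state distribution and $\rho(s,a)=\pi(s)\mu(a\mid s)$.

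These distributions form the polytope
$$\mathcal K=\Big\{\rho\ge0:\ \sum_{s,a}\rho(s,a)=1,\quad \sum_a\rho(s',a)=\sum_{s,a}\rho(s,a)P(s'\mid s,a)\ \ \forall s'\Big\}.$$
Every $\rho\in\mathcal K$ has positive state marginals and is realized by the policy $\mu(a\mid s)=\rho(s,a)/\sum_b\rho(s,b)$ (Puterman, 1994, Section 8.8). We therefore identify policies with points of $\mathcal K$.

Let $(x)_-=\min\{x,0\}$ and $(x)_+=\max\{x,0\}$, and fix $\beta>0$. The mean, semimean, semivariance, and MSV value of $\rho$ are
$$\eta=\mathbb E_\rho r,\qquad \eta_-=\mathbb E_\rho(r-\eta)_-,\qquad \zeta_-=\mathbb E_\rho(r-\eta)_-^2,\qquad \xi_-=\eta-\beta\zeta_-.$$
Primed quantities refer to $\rho'$. Starred quantities refer to a fixed global maximizer $\rho^*$ of $\xi_-$, which exists by compactness. The variance is at most $W^2/4$, and $2|\eta_-|=\mathbb E_\rho|r-\eta|$. Hence
$$0\le\zeta_-\le W^2/4,\qquad -W/4\le\eta_-\le0.\tag{1}$$

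**Definition 1.** A *$\delta$-solver* takes a reward function $u:\mathcal S\times\mathcal A\to\mathbb R$. It returns a policy, together with its steady distribution $\rho$, such that $\mathbb E_\rho u\ge\max_{\rho'\in\mathcal K}\mathbb E_{\rho'}u-\delta$.

One call thus consists of solving a standard average-reward problem and evaluating the solution.

We now recall the theorem to be improved. For the current policy $\mu$, let
$$g=(1+2\beta\eta_-)r-\beta(r-\eta)_-^2.\tag{2}$$
Let $A_g^\mu$ be the average-reward advantage function for $g$, and put $\mathcal L_g^\mu(\mu')=\mathbb E_{s\sim\pi,a\sim\mu'}A_g^\mu(s,a)$.

**Theorem 1 (Ma et al., 2022, Theorem 7).** *Suppose $|r|\le R_{\max}$, and let $\mu'$ maximize $\mathcal L_g^\mu$ subject to $\mathbb E_{s\sim\pi}D_{\rm TV}(\mu'(\cdot\mid s)\,\|\,\mu(\cdot\mid s))\le\epsilon_\mu$. Then*
$$\xi_-'-\xi_-\ge\mathcal L_g^\mu(\mu')-2(\kappa'-1)\epsilon_g\epsilon_\mu-12\beta(\kappa')^2R_{\max}^2\epsilon_\mu^2,$$
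*where $\epsilon_g=\max_s|\mathbb E_{a\sim\mu'}A_g^\mu(s,a)|$ and $\kappa'$ is Kemeny's constant of $\mu'$.*

Their Lemma 1 and their proof of this theorem establish
$$\|\rho'-\rho\|_1\le2\kappa'\epsilon_\mu,\qquad \mathbb E_{\rho'}g-\mathbb E_\rho g\ge\mathcal L_g^\mu(\mu')-2(\kappa'-1)\epsilon_g\epsilon_\mu.\tag{3}$$
We use (3) only in Theorem 2.

## 4. Perturbation Analysis

The derivative of $x\mapsto(x)_-^2$ is nondecreasing and 2-Lipschitz. Therefore, for all real $r,\eta,\lambda$,
$$0\le(r-\lambda)_-^2-(r-\eta)_-^2+2(r-\eta)_-(\lambda-\eta)\le(\lambda-\eta)^2.\tag{4}$$
This inequality also appears in Ma et al. (2022). We draw a local and a global consequence from it.

### 4.1 Performance Difference Bound

**Theorem 2.** *For $\rho,\rho'\in\mathcal K$, let $\Delta_\pm=\mathbb E_{\rho'}(r-\eta)_\pm-\mathbb E_\rho(r-\eta)_\pm$. Then*
$$\xi_-'-\xi_-\ge\mathbb E_{\rho'}g-\mathbb E_\rho g-\beta\Delta_+^2+\beta\Delta_-^2.$$
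*In particular, Theorem 1 holds with $4$ in place of $12$.*

*Proof.* Put $\Delta=\eta'-\eta=\Delta_++\Delta_-$. Take $\lambda=\eta'$ in (4) and average under $\rho'$ to get
$$\zeta_-'\le\mathbb E_{\rho'}(r-\eta)_-^2-2(\eta_-+\Delta_-)\Delta+\Delta^2.$$
By (2), it follows that $\xi_-'-\xi_-\ge\mathbb E_{\rho'}g-\mathbb E_\rho g-\beta\Delta(\Delta-2\Delta_-)$. Moreover, $\Delta(\Delta-2\Delta_-)=\Delta_+^2-\Delta_-^2$.

The function $(r-\eta)_+$ takes values in $[0,2R_{\max}]$, and $\rho'-\rho$ has total mass zero. Thus $|\Delta_+|\le R_{\max}\|\rho'-\rho\|_1$, and (3) gives the last claim. ∎

Only one square enters with an unfavorable sign. This suggests that one scalar may capture all the nonconcavity of MSV, which we prove next.

### 4.2 Saddle Formula

Throughout the rest of the paper, set
$$\tau=\min\{1,\beta W\},\qquad L=\beta/\tau\ge\beta,\qquad U=\tau W,$$
so that $LU^2=\tau\beta W^2$. Define the *adjusted mean* of a policy as $\theta=\eta+\tau\eta_-$. For real $\lambda$ and $c$, introduce the policy-independent reward
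$$g_{\lambda,c}=r-\beta(r-\lambda)_-^2+2L(\lambda-c)(\lambda-r),\tag{5}$$
and let
$$G(\rho,\lambda,c)=\mathbb E_\rho g_{\lambda,c},\qquad H_c(\rho)=\min_{\lambda\in\mathbb R}G(\rho,\lambda,c).$$
At $(\lambda,c)=(\eta,\theta)$, the reward (5) equals the surrogate (2) up to an additive constant.

**Theorem 3.** *For every $\rho\in\mathcal K$ and $c\in\mathbb R$,*
$$\xi_--L(\theta-c)^2\le H_c(\rho)\le\xi_--\tfrac L2(\theta-c)^2.\tag{6}$$
*Consequently,*
$$\xi_-=\max_c\min_\lambda\mathbb E_\rho g_{\lambda,c}.$$
*Furthermore, $G+Lc^2$ is jointly convex in $(\lambda,c)$, and $G-L\lambda^2$ is convex in $\lambda$.*

*Proof.* The last term of (5) has expectation $2L(\eta-c)(\lambda-\eta)+2L(\lambda-\eta)^2$. Averaging (4) and using $\beta=L\tau\le L$, we obtain
$$L(\lambda-\eta)^2\le G(\rho,\lambda,c)-\xi_--2L(\theta-c)(\lambda-\eta)\le2L(\lambda-\eta)^2.\tag{7}$$
Minimizing the two resulting quadratic bounds on $G$ over $\lambda$ gives (6).

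For the convexity claims, write
$$G+Lc^2=\eta+\big[L\lambda^2-\beta\,\mathbb E_\rho(r-\lambda)_-^2\big]+L(\lambda-c)^2-2L\eta(\lambda-c).$$
The bracket is convex, because its derivative $2L\lambda+2\beta\,\mathbb E_\rho(r-\lambda)_-$ is nondecreasing. Both claims follow. ∎

As a minimum of linear functions, $H_c$ is concave and upper semicontinuous. It lies below MSV everywhere and touches it wherever $\theta=c$. This yields an improvement step with no restriction on its length.

**Corollary 1.** *Let $\rho$ have adjusted mean $\theta$, and let $\rho'$ maximize $H_\theta$ over $\mathcal K$. Then $\xi_-'-\xi_-\ge\frac L2(\theta'-\theta)^2$.*

*Proof.* By (6), $\xi_-'-\frac L2(\theta'-\theta)^2\ge H_\theta(\rho')\ge H_\theta(\rho)=\xi_-$. ∎

To reach the global optimum, we must also search over $c$. Define
$$\phi(\lambda,c)=\max_{\rho\in\mathcal K}G(\rho,\lambda,c),\qquad\psi(c)=\min_\lambda\phi(\lambda,c).$$
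Here $\phi(\lambda,c)$ is the optimal value of a standard MDP. The function $G$ is continuous, linear in $\rho$, and convex in $\lambda$, and $\mathcal K$ is compact and convex. The minimax theorem (Sion, 1958) therefore gives $\psi(c)=\max_\rho H_c(\rho)$. By (6),
$$\xi_-^*-L(c-\theta^*)^2\le\psi(c)\le\xi_-^*.\tag{8}$$

Section 6 shows that the optimum may require randomization. A standard argument for constrained MDPs (Altman, 1999) limits how much is needed.

**Proposition 1.** *Some optimal policy is deterministic except in at most one state, where it uses two actions.*

*Proof.* On the polytope $\{\rho\in\mathcal K:\mathbb E_\rho r=\eta^*\}$, MSV is affine in $\rho$, so some vertex attains $\xi_-^*$. The flow equations have rank at most $|\mathcal S|-1$, and there are two further equalities. The vertex thus has at most $|\mathcal S|+1$ positive entries. Each state accounts for at least one. ∎

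## 5. Optimization and Algorithms

### 5.1 MSV Sweep Method

By (8), a grid of mesh $h$ in $c$ loses only $O(Lh^2)$. At each grid point we must minimize the convex function $\phi(\cdot,c)$. Starting a fresh bisection each time would cost an extra logarithmic factor. We avoid it by predicting the minimizer from the two preceding grid points and carrying over the bracket length.

For an integer $n\ge1$, set
$$N=4n,\qquad h=U/n,\qquad t=Lh^2=\tau\beta W^2/n^2.$$
To *probe* $\lambda$ in round $j$ means to call the solver on $g_{\lambda,c_j}$, receive $\rho$, and compute the slope
$$d=\partial_\lambda G(\rho,\lambda,c_j)=2\beta\,\mathbb E_\rho(r-\lambda)_-+2L(2\lambda-c_j-\mathbb E_\rho r).$$
We write $(\rho^\pm,d^\pm)$ for the stored results at the bracket endpoints $\lambda^\pm$.

> **Algorithm 1: MSV Sweep**
>
> 1. Call the solver on $r$. Let $\hat\rho$ be its answer and $\eta_0$ the mean of that answer. Set $\ell\gets U$ and $c_j=\eta_0-2U+jh$.
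> 2. For $j=0,1,\dots,N$:
>    - **Predict.** Set $z_j=c_j$ if $j\le1$, and $z_j=2\hat\lambda_{j-1}-\hat\lambda_{j-2}$ otherwise.
>    - **Expand.** Probe $\lambda^\pm=z_j\pm\ell/2$. As long as $d^-\le0\le d^+$ fails, double $\ell$ and probe the new endpoints $z_j\pm\ell/2$.
>    - **Bisect.** While $\ell\min\{-d^-,d^+\}>t$, probe the midpoint. It replaces $\lambda^-$ if its slope is nonpositive, and $\lambda^+$ otherwise. Each such step halves $\ell$.
>    - **Record.** Let $\hat\lambda_j$ be an endpoint with the smaller absolute slope.
>    - **Mix.** Choose $p\in[0,1]$ with $pd^-+(1-p)d^+=0$, and set $\rho_j=p\rho^-+(1-p)\rho^+$. If $\xi_-(\rho_j)>\xi_-(\hat\rho)$, set $\hat\rho\gets\rho_j$.
> 3. Return the stationary policy of $\hat\rho$.

#### 5.1.1 Global Optimality Guarantee

Assume throughout this subsection that $\delta\le t$. Logarithms are to base 2. We first check that the grid covers the optimum.

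**Lemma 1.** *Every policy has $\eta\le\eta_0+U$, and $\theta^*\in[c_0,c_N]$.*

*Proof.* If $\tau=1$, any two means differ by at most $W=U$. If $\tau<1$, then $U=\beta W^2\ge t\ge\delta$, so every mean is at most $\eta_0+U$. In this case (1) also gives $\eta^*\ge\xi_-^*\ge\eta_0-U/4$. Thus $|\eta^*-\eta_0|\le U$ in both cases. Finally, $|\theta^*-\eta^*|\le U/4$ by (1). ∎

For every integer $j$, define
$$f_j(\lambda)=\phi(\lambda,c_j)-\psi(c_j).$$
By Theorem 3, $f_j-L\lambda^2$ is convex. Hence $f_j$ has a unique minimizer $\lambda_j$, with $f_j(\lambda_j)=0$ and $f_j(\lambda)\ge L(\lambda-\lambda_j)^2$.

The interval $I_j=\{f_j\le t\}$ therefore has length $w_j\in(0,2h]$. This length is the precision needed in round $j$, and it is unknown to the algorithm. Convexity gives, for every $q\ge1$,
$$\{f_j\le qt\}\subseteq\lambda_j+q(I_j-\lambda_j).\tag{9}$$
In particular, the set on the left has length at most $qw_j$ and lies within distance $qw_j$ of $\lambda_j$.

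The next lemma says that, on average, the widths change slowly and the minimizers are predictable at the scale of the widths.

**Lemma 2.** *There are numbers $q_0,\dots,q_N\ge2$ with $\sum_{j=0}^N\log q_j\le3(N+1)$ such that, for $0\le j\le N$,*
$$w_{j-1}+w_{j+1}\le q_jw_j,\qquad|\lambda_{j+1}-2\lambda_j+\lambda_{j-1}|\le q_jw_j.\tag{10}$$
*For the same $j$,*
$$\max\{U,\ |c_j-\lambda_j|\}\le26n^2w_j.\tag{11}$$

*Proof.* The function $\Phi(\lambda,c)=\phi(\lambda,c)+L(c-\theta^*)^2-\xi_-^*$ is jointly convex by Theorem 3. Thus $\Psi(c)=\min_\lambda\Phi(\lambda,c)$ is convex, and (8) gives
$$0\le\Psi(c)\le L(c-\theta^*)^2.$$
For $s\ne0$, compare the values of $\Psi$ at $\theta^*+s$ and $\theta^*+2s$. This shows that every subgradient at $\theta^*+s$ has absolute value at most $4L|s|$.

Put $D_j=\Psi(c_{j-1})-2\Psi(c_j)+\Psi(c_{j+1})\ge0$ and $q_j=2+D_j/t$. Telescoping and using Lemma 1,
$$\sum_{j=0}^ND_j\le4Lh(c_{N+1}-\theta^*)+4Lh(\theta^*-c_{-1})=4(N+2)t.$$
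Since $N\ge4$, the average of the $q_j$ is below $8$. Jensen's inequality gives $\sum_j\log q_j\le3(N+1)$.

Joint convexity of $\Phi$ implies
$$f_j\Big(\frac{\lambda+\lambda'}2\Big)\le\frac{f_{j-1}(\lambda)+f_{j+1}(\lambda')+D_j}{2}.$$
Hence $(I_{j-1}+I_{j+1})/2\subseteq\{f_j\le q_jt/2\}$. The interval on the left has length $(w_{j-1}+w_{j+1})/2$ and contains $(\lambda_{j-1}+\lambda_{j+1})/2$. Applying (9) with $q=q_j/2$ proves (10).

For (11), take any $\lambda\in[c_j-U,c_j]$ and any $\rho\in\mathcal K$. The upper bound in (7) can be written as
$$G(\rho,\lambda,c_j)\le\xi_-+2L(\eta-\lambda)(c_j-\lambda-\tau\eta_-).$$
By Lemma 1, $\eta-\lambda\le4U$. By (1), the last factor lies in $[0,5U/4]$. Thus $\phi(\lambda,c_j)\le\xi_-^*+10LU^2$. Also, $\psi(c_j)\ge\xi_-^*-16LU^2$ by (8). Therefore $f_j\le26n^2t$ on all of $[c_j-U,c_j]$, and (9) proves (11). ∎

We now analyze a single round. Let $e_j=|z_j-\lambda_j|/w_j$ be the relative prediction error.

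**Lemma 3.** *Round $j$ terminates and has the following properties.*

1. *A doubling occurs only when $\ell\le2(1+e_j)w_j$.*
2. *A halving occurs only when $\ell>w_j/5$.*
3. *$|\hat\lambda_j-\lambda_j|\le3w_j$.*
4. *$\xi_-(\rho_j)\ge\psi(c_j)-\delta-t$.*

*Proof.* Suppose a probe at $\lambda$ returns $(\rho,d)$. By convexity and Definition 1, for every $\lambda'$,
$$\phi(\lambda',c_j)\ge G(\rho,\lambda',c_j)\ge\phi(\lambda,c_j)-\delta+d(\lambda'-\lambda).\tag{12}$$
Taking $\lambda'=\lambda_j$ shows that
$$d(\lambda_j-\lambda)\ge0\quad\Longrightarrow\quad f_j(\lambda)\le\delta\le t.\tag{13}$$

*Part 1.* If $\ell>2(1+e_j)w_j$, the points $z_j\pm\ell/2$ lie outside $I_j$, on opposite sides of it. Then (13) forces $d^-<0<d^+$, and expansion stops.

*Part 2.* Bisection preserves $d^-\le0\le d^+$. Suppose $\ell\le w_j/5$. Then
$$(\max I_j-\lambda^+)+(\lambda^--\min I_j)=w_j-\ell\ge4\ell,$$
so one of the two summands is at least $2\ell$. If it is the first, apply (12) at $\lambda^+$ with $\lambda'=\max I_j$. This gives $2\ell d^+\le t+\delta\le2t$. If it is the second, the same argument gives $-2\ell d^-\le2t$. In either case bisection stops. Parts 1 and 2 together prove termination.

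*Part 3.* By symmetry, assume $\hat\lambda_j=\lambda^+$, so that $\ell d^+\le t$. Let $\lambda'=\max\{\lambda_j,\lambda^-\}$. Then $f_j(\lambda')\le\delta$, either trivially or by (13) at $\lambda^-$. By (12),
$$f_j(\lambda^+)\le f_j(\lambda')+\delta+d^+(\lambda^+-\lambda')\le2\delta+\ell d^+\le3t.$$
Now apply (9).

*Part 4.* Average the second inequality of (12) over the two endpoints, with weights $p$ and $1-p$. The terms in $\lambda'$ cancel, leaving
$$G(\rho_j,\lambda',c_j)\ge\psi(c_j)-\delta-(1-p)d^+\ell\qquad\text{for all }\lambda'.$$
We have $(1-p)d^+=-pd^-\le\min\{-d^-,d^+\}\le t/\ell$. At $\lambda'=\mathbb E_{\rho_j}r$, the left side equals $\xi_-(\rho_j)$. ∎

**Theorem 4 (Global optimality).** *Let $n\ge1$ be an integer and $\delta\le\tau\beta W^2/n^2$. Algorithm 1 makes at most $441n$ calls to a $\delta$-solver and returns a stationary policy with*
$$\xi_-(\hat\rho)\ \ge\ \max_{\rho\in\mathcal K}\xi_-(\rho)-\delta-\frac{5\,\beta W^2\min\{1,\beta W\}}{4n^2}.$$

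*Proof.* By Lemma 1, some grid point satisfies $|c_j-\theta^*|\le h/2$. For this $j$, (8) and Lemma 3 give $\xi_-(\rho_j)\ge\xi_-^*-t/4-\delta-t$. This proves the accuracy claim.

To count the calls, put $\Lambda=\log(27n^2)$. For $j\le1$, (11) gives $\log(1+e_j)\le\Lambda$. For $j\ge2$, part 3 of Lemma 3 and (10) give
$$|z_j-\lambda_j|\le6w_{j-1}+3w_{j-2}+q_{j-1}w_{j-1}\le7q_{j-1}w_{j-1}\le7q_{j-1}q_jw_j.$$
Thus $1+e_j\le8q_{j-1}q_j$, and Lemma 2 yields
$$\sum_{j=0}^N\log(1+e_j)\le9(N+1)+2\Lambda.\tag{14}$$

During round $j$, consider the potential $V=|\log(\ell/w_j)|$. Call an operation *regular* if it doubles a length $\ell\le w_j/2$ or halves a length $\ell\ge2w_j$. A regular operation lowers $V$ by exactly one. Any other doubling or halving raises $V$ by at most one.

By Lemma 3, irregular doublings start from lengths in $(w_j/2,\,2(1+e_j)w_j]$, so round $j$ has at most $3+\log(1+e_j)$ of them. Irregular halvings start from lengths in $(w_j/5,\,2w_j)$, so the round has at most four. By (14), the total number $X$ of irregular operations satisfies
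$$X\le16(N+1)+2\Lambda.$$

Initially $V\le\Lambda$, because $1/2\le U/w_0\le26n^2$. Between rounds $j$ and $j+1$, the length $\ell$ is unchanged, so by (10) the potential rises by at most
$$|\log(w_{j+1}/w_j)|\le\log q_j+\log q_{j+1}.$$
These increases sum to at most $6(N+1)$. Since $V\ge0$, there are at most $\Lambda+X+6(N+1)$ regular operations. The total number of operations is therefore at most $38(N+1)+5\Lambda$.

Each operation uses at most two calls, each round begins with two calls, and initialization uses one. As $N+1\le5n$ and $\Lambda\le5n$, the number of calls is at most
$$1+78(N+1)+10\Lambda\le441n.\qquad∎$$

For a target error $\varepsilon\le\tau\beta W^2$, it suffices to take $n=\lceil\frac32\sqrt{\tau\beta W^2/\varepsilon}\,\rceil$ and $\delta\le\varepsilon/7$. Theorem 1 compares the new policy with its predecessor, whereas Theorem 4 compares it with every stationary policy.

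#### 5.1.2 Implementation Details

The Mix step combines steady distributions. The corresponding policy is
$$\mu_j(a\mid s)=\frac{p\,\pi^-(s)\mu^-(a\mid s)+(1-p)\,\pi^+(s)\mu^+(a\mid s)}{p\,\pi^-(s)+(1-p)\,\pi^+(s)}.$$
The value of the stored policy $\hat\rho$ never decreases, although individual probes may return poor policies.

Slopes need only moderate accuracy. If each is wrong by at most $\sigma$, convexity of $G-L\lambda^2$ gives (12) with $\delta+\sigma^2/(4L)$ in place of $\delta$. The proof uses slopes only through (12), so Theorem 4 holds with the same substitution in its hypothesis and conclusion.

The proof of Theorem 4 uses only that $\mathcal K$ is compact and convex. If the solver optimizes over a restricted policy class, we may replace $\mathcal K$ by the closed convex hull of that class's steady distributions. The output then mixes at most two members of the class and competes with all of them.

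### 5.2 A Matching Lower Bound

A *$K$-call method* knows $\mathcal S,\mathcal A,r,\beta$, but learns about $P$ only through the solver. It submits at most $K$ reward functions and then outputs any stationary policy. Each choice is a measurable function of the earlier answers and of internal randomness. Algorithm 1 is such a method.

**Theorem 5.** *Let $\beta,W>0$ and $K\ge1$. For every $K$-call method, there are an ergodic MDP with five states, $16K$ actions, and reward range $W$, and an exact solver for it, such that the output $\hat\rho$ satisfies*
$$\mathbb E\big[\xi_-^*-\xi_-(\hat\rho)\big]\ge10^{-8}\,\frac{\beta W^2\min\{1,\beta W\}}{K^2}.$$

*Proof.* Multiplying $r$ by $s>0$ and dividing $\beta$ by $s$ multiplies both sides by $s$. We may therefore take $W=4$, so that $\tau=\min\{1,4\beta\}$. We place actions at random on a curved level set of MSV and make one of them slightly better.

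*Step 1: a curved level set.* For $x\in[-0.01,0.05]$ and $y\in[0,\tau/100]$, define a law on the rewards $(-2,-1,1,2)$ by
$$\nu(x,y)=\Big(\tfrac14+x,\ \ \tfrac14-3x-\tfrac32y,\ \ \tfrac14+5x+\tfrac72y,\ \ \tfrac14-3x-2y\Big).$$
All entries are positive, and the mass at reward $1$ exceeds $1/8$. The mean is $y$. With $B(y)=1-2y-2y^2\in[0.97,1]$, the semivariance is
$$(\tfrac14+x)(2+y)^2+(\tfrac14-3x-\tfrac32y)(1+y)^2=\tfrac54-\tfrac52y^2-\tfrac32y^3+xB(y).$$
Hence the MSV value of this law is
$$-\tfrac54\beta+\beta B(y)\big(\chi(y)-x\big),\qquad\text{where}\quad\chi(y)=\frac{y/\beta+\frac52y^2+\frac32y^3}{B(y)}.\tag{15}$$
Since $y/\beta\le0.04$, we have $0\le\chi\le0.05$. The series $1/B=\sum_{k\ge0}(2y+2y^2)^k$ converges on our interval, so $\chi$ is a power series with nonnegative coefficients. Its quadratic coefficient is $2/\beta+5/2$. Therefore
$$\chi''\ge4/\beta+5\ge5/\tau.\tag{16}$$

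*Step 2: the MDPs.* The states are $o,s_{-2},s_{-1},s_1,s_2$. The reward is $1$ at $o$ and $i$ at $s_i$. Each action $a$ has parameters $(x_a,y_a)$ in the above ranges. The transitions are as follows.

- Every state moves to $o$ with probability $1/8$.
- State $s_i$ stays in place with probability $7/8$, under every action.
- State $o$, under action $a$, moves to $s_i$ with probability $\nu_i(x_a,y_a)-\frac18\mathbf 1\{i=1\}$, where $\nu_i$ is the mass at reward $i$.

Every policy induces an ergodic chain. Let $(\bar x,\bar y)=\sum_a\mu(a\mid o)(x_a,y_a)$. The balance equations give $\pi(o)=1/8$ and $\pi(s_i)=\nu_i(\bar x,\bar y)-\frac18\mathbf 1\{i=1\}$. The steady reward law is thus $\nu(\bar x,\bar y)$.

Given a query $u$, the solver maximizes $u(s_i,\cdot)$ at each $s_i$. At $o$ it then maximizes the average reward, which up to an additive constant is the score
$$u(o,a)/8+\alpha_1x_a+\alpha_2y_a.$$
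The coefficients $\alpha_1,\alpha_2$ depend only on $u$. Ties go to the smallest index. This solver is exact, and its answer depends only on $u$, the action selected at $o$, and that action's parameters.

Draw the $y_a$ independently and uniformly from $[0,\tau/100]$. In the *null* MDP, $x_a=\chi(y_a)$ for all $a$. In the *planted* MDP, an independent uniform action $b$ has instead
$$x_b=\chi(y_b)-\gamma,\qquad\gamma=10^{-6}\tau/K^2.$$
By (15), always choosing $b$ in the planted MDP has value at least $-\frac54\beta+0.97\beta\gamma$. Now consider any policy with $\mu(b\mid o)=p$. Convexity of $\chi$ gives $\bar x\ge\chi(\bar y)-p\gamma$, so its value is at most $-\frac54\beta+\beta\gamma p$. Consequently, every policy in the planted MDP satisfies
$$\xi_-^*-\xi_-\ge\beta\gamma\big(0.97-\mu(b\mid o)\big).\tag{17}$$

*Step 3: the planted action is rarely found.* Fix the internal randomness of the method. Besides its null and planted runs, consider a *reference run* in which the solver is forbidden to select $b$ at $o$. We stop this run if the method's next query is undefined. Conditional on $b$ and $(y_a)_{a\ne b}$, the reference queries are fixed, while $y_b$ is still uniform.

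Call a reference query *critical* if the solver would select $b$ for it in exactly one of the null and planted MDPs. This requires $\alpha_1\ne0$. It also requires the best score $M$ among the other actions to lie weakly between the two scores of $b$. That is,
$$0\le F(y_b)\le\gamma,\qquad F(y)=\chi(y)+\frac{\alpha_2y+u(o,b)/8-M}{\alpha_1}.$$

By (16), $F''\ge5/\tau$. So $F$ has at most two monotone pieces, and within either piece it changes by at least $5l^2/(2\tau)$ over an interval of length $l$. The set $\{0\le F\le\gamma\}$ thus has measure at most $2\sqrt{2\tau\gamma/5}$. By a union bound, the probability that some reference query is critical is at most
$$K\cdot\frac{100}{\tau}\cdot2\sqrt{2\tau\gamma/5}<0.13.$$

The null run is independent of $b$. It therefore receives $b$ as a selected action at $o$ with probability at most $K/(16K)=1/16$. Its output puts expected weight $1/(16K)\le1/16$ on $b$ at $o$.

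Suppose the null run never receives $b$ and no reference query is critical. Then the null run equals the reference run. By induction over the calls, the planted run equals it too. It follows that the planted output $\hat\mu$ satisfies
$$\mathbb E\,\hat\mu(b\mid o)\le0.13+\tfrac1{16}+\tfrac1{16}<0.3.$$

By (17), the expected error is at least $\beta\gamma/2\ge10^{-8}\tau\beta W^2/K^2$. Averaging over the internal randomness, some fixed planted MDP has at least this expected error. ∎

Taking $n=\lfloor K/441\rfloor$ in Theorem 4 now determines the optimal rate.

**Corollary 2.** *For $K\ge441$, the best worst-case expected error of a $K$-call method with an exact solver is*
$$\Theta\big(\beta W^2\min\{1,\beta W\}/K^2\big),$$
*with absolute implied constants.*

## 6. Examples

Two small MDPs show why Algorithm 1 needs both the sweep and the Mix step. Take states $0$ and $1$, let the reward equal the state, and set $\beta=4$. From either state, action $i\in\{1,2\}$ leads to state $1$ with probability $p_i$. The attainable means form the interval $[p_1,p_2]$, and
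$$\xi_-=\eta-4\eta^2(1-\eta)=\eta(1-2\eta)^2,\qquad\frac{d\xi_-}{d\eta}=(1-2\eta)(1-6\eta).$$

### 6.1 A Poor Local Optimum

Let $(p_1,p_2)=(1/12,11/12)$. A policy with $\eta=1/6$ is a local maximum, with value $2/27<0.08$. Its semimean is $-5/36$, so the surrogate (2) equals $-1/9$ in both states. Thus $A_g^\mu\equiv0$, and Theorem 1 promises no gain for any trust region radius. The global optimum is $275/432>0.63$, attained at $\eta=11/12$.

### 6.2 A Randomized Optimum

Let $(p_1,p_2)=(1/12,1/4)$. The unique optimal mean is $1/6$, which is attained by choosing the two actions with equal probability. The four deterministic policies have means $1/12$, $1/10$, $3/14$, and $1/4$, so none is optimal.

This contradicts the assertion in Theorem 5 of Ma et al. (2022) that a deterministic optimal policy always exists. Proposition 1 is a valid replacement. None of our proofs uses that assertion.

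## 7. Conclusion

We have strengthened the local improvement guarantee for MSV to a global one. The saddle formula reduces the problem to a two-parameter family of ordinary rewards, and one sweep through this family attains the best possible error for a given number of solver calls, up to an absolute constant. We have not optimized that constant.

Our bounds count calls to a solver that also evaluates its policy. They are not sample complexity bounds, and the lower bound does not restrict methods that read the transition kernel directly. Sharing samples across the probes and extending the sweep to mean-semideviation are natural next questions.
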